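\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bD}{\overline{\Delta}}

\begin{document}
\begin{frontmatter}
\title{Optimal One-Pass Algorithms for the $k$-Submodular Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $k\ge2$, the weighted $k$-submodular cover problem asks for a cheapest solution whose $k$-submodular utility reaches a threshold $\tau$. The one-pass algorithm of Wang, Gutin, Mao, Du and Zhang pays $O(1/\epsilon)$ times the optimal cost for utility $(1-\epsilon)\tau/2$ in the monotone case and $(1-\epsilon)\tau/3$ in general. We obtain utility $(1-\epsilon)\tau/2$ with cost factor $1+\epsilon$, in one pass and without monotonicity. With cost factor $2+\epsilon$ we obtain utility $(1-\epsilon)\frac{k}{2k-1}\tau$, if the function is monotone or $k\ge5$. The constant $\frac{k}{2k-1}$ is known to be the limit for polynomially many queries. We prove that a one-pass algorithm with sublinear memory and polynomially many queries needs cost factor $2$ to approach it.
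\end{abstract}
\end{frontmatter}

\section{Introduction}

A $k$-submodular function assigns a value to every tuple of $k$ disjoint subsets of a ground set $\X$ and has diminishing returns. These functions were introduced by Huber and Kolmogorov \cite{HK}. They describe situations in which one selects elements and also gives each of them one of $k$ types, such as placing sensors of several kinds.

Their maximization is by now well understood. Following Ward and \v{Z}ivn\'y \cite{WZ}, Iwata et al.\ \cite{ITY} obtained ratio $\frac12$ for the unconstrained problem, and $\frac{k}{2k-1}$ for monotone functions. Oshima \cite{Osh} improved the non-monotone ratio for $k\ge3$, and Aggarwal \cite{Agg} reached $\frac{k}{2k-1}-\epsilon$ for $k\ge5$. Chen \cite{Chen} showed that exceeding $\frac{k}{2k-1}$ takes exponentially many queries. Under a knapsack constraint, Chen et al.\ \cite{Top2} obtained ratio $\frac12$ for non-monotone functions; see \cite{Multi} for several knapsacks.

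The ratios known for streams are smaller; see \cite{EN,PhamMax,SEN}. For ordinary monotone submodular functions, the best one-pass ratio is $\frac12$, both under a cardinality constraint \cite{BMKK,FNSZ} and, by recent work of Hajiaghayi et al.\ \cite{HMM}, under a knapsack constraint.

This paper concerns the covering problem. It was introduced with unit costs by Pham et al.\ \cite{PhamCover} and with general costs by Wang et al.\ \cite{WGMDZ}.

\begin{definition}
An instance of \emph{weighted $k$-Submodular Cover} ($k$-SC) consists of a ground set $\X$ with costs $w(x)>0$, a non-negative $k$-submodular function $g$ with $g(\bzero)=0$, and a threshold $0<\tau\le\max g$. The cost $w(\bx)$ of a solution is the total cost of its elements, and
\[
\OPT=\min\{w(\bx): \bx\in(k+1)^{\X},\ g(\bx)\ge\tau\}.
\]
We call $\bx$ an \emph{$(\alpha,\beta)$-solution} if $w(\bx)\le\alpha\,\OPT$ and $g(\bx)\ge\beta\tau$.
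\end{definition}

Bicriteria streaming algorithms for ordinary submodular cover were given by Norouzi-Fard et al.\ \cite{NF} and Crawford \cite{Cra}. For $k$-SC, the main theorem of \cite{WGMDZ} takes an upper bound $B\ge\OPT$ and gives, in one pass, the ratios
\[
\Big(\frac{3-\epsilon}{2\epsilon(1-\epsilon)},\frac{1-\epsilon}{2}\Big)
\quad\text{and}\quad
\Big(\frac{4-\epsilon}{3\epsilon(1-\epsilon)},\frac{1-\epsilon}{3}\Big)
\]
for monotone and non-monotone $g$, respectively. Its authors ask whether $\frac13$ can be raised towards $\frac12$ without much extra cost. The later work that we know of is offline. Nguyen et al.\ \cite{NTGP} analyze a stochastic greedy algorithm for monotone $g$, and Li et al.\ \cite{Li} obtain logarithmic cost factors under an additional matroid constraint. Offline, one can also run the knapsack algorithm of \cite{Top2} on a grid of budgets, which gives expected utility $\tau/2$ at cost $(1+\epsilon)\OPT$.

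\textbf{Our Contribution}. Put
\[
\gamma_k=\begin{cases}
\frac{k}{2k-1}&\text{if $g$ is monotone or $k\ge5$,}\\[2pt]
\frac59&\text{if $g$ is non-monotone and $k\in\{3,4\}$.}
\end{cases}
\]
Let $K$ be the largest number of elements in a set of cost at most $B$. For fixed $\epsilon$, we give a one-pass algorithm whose memory is linear in $K$ up to a logarithmic factor, and which finds
\begin{enumerate}
\item[(a)] a $\big(1+\epsilon,\frac{1-\epsilon}{2}\big)$-solution, for every $k\ge2$ and every $g$;
\item[(b)] a $\big(2+\epsilon,(1-\epsilon)\gamma_k\big)$-solution, if $g$ is monotone or $k\ge3$.
\end{enumerate}
This is Theorem \ref{thm:main}. Part (a) answers the question of \cite{WGMDZ} and matches the offline guarantee above. Its cost factor tends to $1$, the least possible value. If $g$ is monotone or $k\ge5$, part (b) is optimal in both coordinates. The utility is optimal by \cite{Chen}, and Theorem \ref{thm:lower} shows that every utility ratio above $\frac12+\frac1{4k}$ needs cost factor $2$.

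The algorithm is deterministic in part (a) for monotone $g$. Otherwise it uses randomness, but only after the pass. Its memory and query bounds are exponential in a power of $1/\epsilon$. Theorem \ref{thm:poly} gives the same utilities with polynomial dependence on $1/\epsilon$ and cost factors $10$ and $20$.

The idea is as follows. During the pass we build partial solutions, called seeds. After the pass we complete each seed greedily from the stored elements. The completion keeps the whole value of the seed and recovers only a fraction of the remaining value. Hence a valuable seed can compensate for the optimal elements that were discarded. The main step (Lemma \ref{lem:walk}) finds such a seed whose cost is essentially that of the discarded elements in part (a), and twice that cost in part (b).

Several ingredients come from earlier work. Keeping disjoint solutions and post-processing their union appears in \cite{AEFNS,Cra}. Branching on the marginal gains of optimal elements appears in \cite{HKMY}, and starting guesses lazily in \cite{BMKK}. The analysis of the completion adapts the Bellman potential of \cite{Top2}, as presented in \cite{Multi}.

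\section{Preliminaries}

Let $n=|\X|$, $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. A \emph{$k$-set} $\bs\in(k+1)^{\X}$ gives each element $x$ a \emph{position} $\bs(x)\in[k]$, or leaves it out, in which case $\bs(x)=0$. Its support is $E(\bs)$, and $\bzero$ is the empty $k$-set. We write $\bs\sqsubseteq\bt$ if $\bt$ agrees with $\bs$ on $E(\bs)$. The meet $\bs\sqcap\bt$ consists of the pairs $(x,i)$ common to $\bs$ and $\bt$. The join $\bs\sqcup\bt$ consists of the pairs in either of them, except that elements with two different positions are left out. The function $g$ is \emph{$k$-submodular} if
\[
g(\bs)+g(\bt)\ge g(\bs\sqcap\bt)+g(\bs\sqcup\bt)\qquad\text{for all }\bs,\bt.
\]
It is \emph{monotone} if $\bs\sqsubseteq\bt$ implies $g(\bs)\le g(\bt)$.

For $x\notin E(\bs)$, let $\Delta_{x,i}g(\bs)=g(\bs\sqcup(x,i))-g(\bs)$ and $\bD_x(\bs)=\max_i\Delta_{x,i}g(\bs)$. By \cite{WZ}, $k$-submodularity is equivalent to the following two properties together:
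\begin{itemize}
\item \emph{orthant submodularity}: $\Delta_{x,i}g(\bs)\ge\Delta_{x,i}g(\bt)$ for $\bs\sqsubseteq\bt$ and $x\notin E(\bt)$;
\item \emph{pairwise monotonicity}: $\Delta_{x,i}g(\bs)+\Delta_{x,j}g(\bs)\ge0$ for $i\ne j$.
\end{itemize}
Thus $\bD_x$ is non-negative and non-increasing, and fixing one position for each element turns $g$ into a submodular set function. In particular, $g$ is subadditive on $k$-sets with disjoint supports, and
\begin{equation}\label{eq:marg}
g(\bt)\le g(\bs)+\sum_{x\in E(\bt)\setminus E(\bs)}\bD_x(\bs)\qquad\text{for }\bs\sqsubseteq\bt.
\end{equation}

Let $\bv\triangleleft\bz$ be the $k$-set that agrees with $\bz$ on $E(\bz)$ and with $\bv$ elsewhere. The next lemma adapts the usual averaging over disjoint solutions to conflicting positions.

\begin{lemma}\label{lem:over}
If $\bz_1,\dots,\bz_m$ have pairwise disjoint supports, then for every $\bv$ there is a $j$ with $g(\bv\triangleleft\bz_j)\ge(1-3/m)g(\bv)$.
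\end{lemma}
\begin{proof}
Let $V=E(\bv)$ and $P_j=E(\bz_j)\setminus V$. Let $C_j\subseteq V\cap E(\bz_j)$ be the set on which $\bv$ and $\bz_j$ give different positions. Use the positions of $\bv$ on $V$ and those of $\bz_j$ on $P_j$ to obtain a non-negative submodular set function $f$. Applying $k$-submodularity to $\bv\triangleleft\bz_j$ and $\bv$, and then submodularity of $f$, gives
\begin{align*}
g(\bv\triangleleft\bz_j)&\ge f(V\setminus C_j)+f((V\setminus C_j)\cup P_j)-f(V)\\
&\ge f(V)-2[f(V)-f(V\setminus C_j)]-[f(V)-f(V\cup P_j)].
\end{align*}
By disjointness and submodularity, the first brackets sum over $j$ to at most $f(V)-f(V\setminus\bigcup_jC_j)\le f(V)$. The second brackets sum to at most $f(V)-f(V\cup\bigcup_jP_j)\le f(V)$. Averaging over $j$ finishes the proof. \qed
\end{proof}

In the streaming model, the elements arrive with their costs in an arbitrary order. The algorithm has a value oracle for $g$. Its queries and its output may involve only the current element and the elements it has kept. The following result limits the attainable utility even when everything is kept.

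\begin{theorem}[{\cite[Lemma 2.2 and the proof of Theorem 1.1]{Chen}}]\label{thm:chen}
Fix $k\ge2$ and $0<\xi<1/6$. For every $r$ there is a random monotone $k$-submodular function $h$ on $r$ elements, with $h(\bzero)=0$ and $\max h=1$, such that any algorithm making at most $Q$ queries outputs a $k$-set of value greater than $\frac{k}{2k-1}+\xi$ with probability at most $(Q+1)e^{-\xi^2r/2}$.
\end{theorem}

Taking $g=h$ and $\tau=1$ shows that no fixed $\beta>\frac{k}{2k-1}$ is attainable with polynomially many queries, at any cost.

\section{Streaming Algorithm with a Guess of the Optimal Cost}

In this section we are given a guess $\lambda$ of $\OPT$. We divide costs by $\lambda$ and utilities by $\tau$, so that $\lambda=\tau=1$. All arriving elements are assumed to cost at most $1$.

\subsection{The streaming algorithm}

Let $1/\delta\ge20$ be an integer, and put
\[
q=\delta^3/4,\qquad b=\delta q,\qquad m=3/\delta.
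\]
An element is \emph{light} if $w(x)\le q$, and \emph{heavy} otherwise.

Algorithm \ref{alg:forest} grows $m$ rooted trees. Each node carries a fixed $k$-set, its \emph{seed}. When a node of depth less than $3/b$ is created, it opens the slots listed below. Each slot has a working $k$-set $\bt$, which is initially the seed $\bs$ of the node.
\begin{itemize}
\item There is a \emph{block slot} for each $\theta\in\{0,\delta,2\delta,\dots,2/\delta\}$. It accepts $x$ if $x$ is light and $\bD_x(\bt)\ge\theta w(x)$. It is full once $w(\bt)-w(\bs)\ge b$.
\item There is a \emph{single slot} for each $(a,\theta)\in\{0,b,2b,\dots,1\}^2$. It accepts $x$ if $w(x)\le a$ and $\bD_x(\bt)\ge\theta$. It is full once it has received one element.
\end{itemize}

\begin{algorithm}[htb]
\caption{Growing the seeds}\label{alg:forest}
\begin{algorithmic}[1]
\STATE Create $m$ roots with seed $\bzero$, and set $Z:=\emptyset$
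\FOR{each arriving element $x$}
\IF{some open slot accepts $x$}
\STATE Choose one such slot, and let $\bt$ be its working $k$-set
\STATE $i:=\arg\max_{i'}\Delta_{x,i'}g(\bt)$, \ $\bt:=\bt\sqcup(x,i)$, \ $Z:=Z\cup\{x\}$
\STATE If the slot is full, close it and give its node a child with seed $\bt$
\ELSE
\STATE Discard $x$
\ENDIF
\ENDFOR
\RETURN $Z$ and the seeds
\end{algorithmic}
\end{algorithm}

Every stored element enters exactly one slot, so it belongs to one tree and has one position. A discarded element was rejected by every slot that was open when it arrived. Since all thresholds are non-negative, $g$ does not decrease from a node to its child.

\subsection{Analysis of Algorithm \ref{alg:forest}}

\begin{lemma}\label{lem:walk}
Let $\alpha\in\{1,2\}$, and let $H$ be a set of discarded elements with $w(H)\le1$. Every tree has a seed $\bs$ with $w(\bs)\le\alpha w(H)+5\delta$ for which one of the following holds:
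\begin{enumerate}
\item[(i)] $g(\bs)\ge1$;
\item[(ii)] some $\bz\sqsupseteq\bs$, consisting of elements stored in this tree, satisfies
\[
w(\bz)-w(\bs)\le2\delta\qquad\text{and}\qquad \alpha\sum_{x\in H}\bD_x(\bz)\le g(\bs)+7\delta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_1$ and $H_2$ be the light and the heavy elements of $H$. List $H$ in order of arrival and divide it into consecutive groups. Each heavy element forms its own group. Each maximal run of light elements is cut whenever the cost since the previous cut reaches $q$. Every light group then costs less than $2q$, and the number of light groups is at most $w(H_1)/q+|H_2|+1\le2/q$.

\emph{The walk.} We walk down from the root, treating the groups in order. We keep a balance $D$, initially $0$, which determines the threshold
\[
\theta(D)=\delta\,\lceil D/\delta^3\rceil^+ .
\]
The threshold rises when the walk overspends, much as a dual price does in online allocation. The walk stops as soon as its seed has value at least $1$. Whenever a group is taken up, the current node will have been created before the first element of that group arrived.

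For a light group $P$, inspect the block slot with threshold $\theta(D)$ at the current node.
\begin{itemize}
\item If it closed before the last element of $P$ arrived, move to the resulting child, add the increase in the cost of the seed to $D$, and inspect again. This is an \emph{up step}.
\item Otherwise, \emph{record} the pairs that the slot had received when the last element of $P$ arrived. Subtract $\alpha w(P)$ from $D$ and take up the next group. This is a \emph{down step}.
\end{itemize}

For a heavy element $x$, do the following $\alpha$ times. With $\bs'$ the current seed, inspect the single slot with
\[
a=b\lceil w(x)/b\rceil,\qquad \theta=\min\{1,\,b\lfloor\bD_x(\bs')/b\rfloor\}.
\]
This slot was opened before $x$ arrived and would have accepted $x$. Since $x$ was discarded, the slot had already closed. Move to the resulting child.

Both procedures preserve the stated property of the current node.

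\emph{The inspected slots exist.} An up step has length between $b$ and $b+q$, and a down step has length less than $4q$. So every step has length at most $\delta^3$. An up step from $D$ to $D'$ increases the value of the seed by at least $\theta(D)(D'-D)$.

Suppose that the balance reaches $2\delta$. The up steps ending above $\delta$ then have total length at least $\delta$. Each starts above $\delta-\delta^3$, where the threshold is at least $1/\delta$. Hence the seed has value at least $1$, and the walk stops.

It follows that $D<2\delta$, and so $\theta(D)\le2/\delta$, at every inspection. Also $D\le3\delta$ throughout, so the total length $U$ of the up steps satisfies
\begin{equation}\label{eq:U}
U\le\alpha w(H_1)+3\delta.
\end{equation}
The depth is therefore always at most $U/b+2|H_2|\le(2w(H)+3\delta)/b<3/b$. Thus the walk is well defined and finite.

\emph{Cost.} Let $\bs$ be the final seed. A move made for a heavy element $x$ costs at most $w(x)+b\le(1+\delta)w(x)$. With (\ref{eq:U}) this gives $w(\bs)\le\alpha w(H)+5\delta$.

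Assume now that (i) fails, so that all groups were treated. Let $\bz$ consist of $\bs$ and all recorded pairs. It is a $k$-set because each stored element has only one position. A slot that is not full has received cost less than $b$, so $w(\bz)-w(\bs)\le(2/q)b=2\delta$.

\emph{Value.} Consider the slots inspected for a light group $P$. The first was opened before $P$ began to arrive. Each later one was opened when its predecessor closed, and the last was open when the last element of $P$ arrived. So every $x\in P$ was rejected by one of them, and the working $k$-set at that moment was contained in $\bz$. The thresholds of these slots are non-decreasing. Hence, if the down step of $P$ goes from $D$ to $D'$, then
\[
\alpha\sum_{x\in P}\bD_x(\bz)\le\alpha\,\theta(D)w(P)=-\theta(D)(D'-D).
\]
Let $\Gamma$ be the total gain in value over the up steps, and let $D^*$ be the final balance. Along one step, $\theta(\cdot)$ varies by at most $\delta$. Summing over all up and down steps gives
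\begin{align*}
\Gamma-\alpha\sum_{x\in H_1}\bD_x(\bz)&\ge\sum_{D\to D'}\theta(D)(D'-D)\\
&\ge\int_0^{D^*}\theta(t)\,dt-\delta\,\big(U+\alpha w(H_1)\big)\ \ge\ -5\delta.
\end{align*}
Here the integral is non-negative for either sign of $D^*$, since $\theta(t)=0$ for $t\le0$.

Finally, no single slot on the walk had threshold $1$, because (i) fails. So each of the $\alpha$ moves made for $x\in H_2$ gains at least $\bD_x(\bs')-b\ge\bD_x(\bz)-\delta w(x)$. Adding these gains to $\Gamma$ proves (ii). \qed
\end{proof}

\begin{theorem}\label{thm:seed}
Let $\alpha\in\{1,2\}$, and let $\bv$ be a $k$-set of elements of the stream with $w(\bv)\le1$ and $g(\bv)\ge1-\delta$. Then there are a seed $\bs$ and a $k$-set $\bu\sqsupseteq\bs$ with $E(\bu)\subseteq Z$ such that
\begin{align}
w(\bs)+\alpha\big(w(\bu)-w(\bs)\big)&\le\alpha w(\bv)+9\delta,\label{eq:cost}\\
g(\bu)+g(\bs)/\alpha&\ge1-9\delta.\label{eq:value}
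\end{align}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:walk} to every tree with $H=E(\bv)\setminus Z$. If (i) holds in some tree, take $\bu=\bs$. Otherwise we obtain $m$ pairs $(\bs,\bz)$ whose $k$-sets $\bz$ have disjoint supports. By Lemma \ref{lem:over}, one pair satisfies $g(\bv\triangleleft\bz)\ge(1-\delta)^2$. Let $\bu$ be $\bv\triangleleft\bz$ with $H$ removed. Then $\bz\sqsubseteq\bu$, and (\ref{eq:marg}) gives
\[
g(\bu)\ge g(\bv\triangleleft\bz)-\sum_{x\in H}\bD_x(\bz)\ge1-2\delta-g(\bs)/\alpha-7\delta.
\]
Moreover, $w(\bu)-w(\bs)\le w(\bv)-w(H)+2\delta$. Together with $w(\bs)\le\alpha w(H)+5\delta$, this gives (\ref{eq:cost}). \qed
\end{proof}

\section{The completion algorithm}

The completion has two modes. In \emph{mode A} we put $(\alpha,\gamma)=(1,\frac12)$. In \emph{mode B}, which requires that $g$ be monotone or $k\ge3$, we put $(\alpha,\gamma)=(2,\gamma_k)$. In both modes,
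\begin{equation}\label{eq:modes}
\gamma\ge\tfrac12\qquad\text{and}\qquad1-\gamma\ge\gamma/\alpha.
\end{equation}

\subsection{The greedy algorithm and its position rules}

\begin{algorithm}[htb]
\caption{Completing $\bx_0$ from a set $Y$ disjoint from $E(\bx_0)$}\label{alg:greedy}
\begin{algorithmic}[1]
\FOR{$j=0,\dots,|Y|-1$}
\STATE Choose $x\in Y\setminus E(\bx_j)$ maximizing $\bD_x(\bx_j)/w(x)$
\STATE $y:=(\Delta_{x,i}g(\bx_j))_{i\in[k]}$
\STATE Obtain $p$ from Lemma \ref{lem:ruleA} in mode A, or from Lemma \ref{lem:ruleB} in mode B
\STATE Draw $i$ from $p$, and set $\bx_{j+1}:=\bx_j\sqcup(x,i)$
\ENDFOR
\RETURN $\bx_0,\dots,\bx_{|Y|}$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:greedy} needs a distribution on positions for each vector $y\in\mathbb{R}^k$ with $y_i+y_j\ge0$ for $i\ne j$. Put $y^*=\max_iy_i\ge0$. Let $\mathcal A(y)$ be the polytope of vectors $a\le y$ with $a_i+a_j\ge0$ for $i\ne j$. In the monotone case we have $y\ge0$, and we also require $a\ge0$. For a distribution $p$ on $[k]$, define
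\[
G=p\cdot y,\qquad L_0=\max_{a\in\mathcal A(y)}(-p\cdot a),\qquad L_1=\max_{a\in\mathcal A(y)}\big(\max_ia_i-p\cdot a\big).
\]
Here $G$ is the expected gain. The quantities $L_0$ and $L_1$ bound the expected loss of a comparison solution when an element is added to it, or has its position replaced.

Mode A uses the proportional top-2 rule of \cite{Top2}. We verify the inequalities we need.

\begin{lemma}\label{lem:ruleA}
There is a distribution $p$ with $L_1\le G$, $G+L_0\le y^*$ and $G\ge\frac{13}{16}y^*$. In the monotone case it is concentrated on one position.
\end{lemma}
\begin{proof}
Let $y_1\ge\dots\ge y_k$. In the monotone case, and also when $y_2\le0$, every $a\in\mathcal A(y)$ has $a_1\ge0$, and $p_1=1$ works.

Otherwise take $p_i=y_i/(y_1+y_2)$ for $i=1,2$, so that $G=(y_1^2+y_2^2)/(y_1+y_2)$. Since $-a_1\le a_2\le y_2$, we have $L_0\le(p_1-p_2)y_2=y_1-G$. For $i\ge2$ it follows that $a_i-p\cdot a\le y_2+L_0\le2p_1y_2$. Also $a_1-p\cdot a=p_2(a_1-a_2)\le2p_2y_1$. Both bounds equal $2y_1y_2/(y_1+y_2)\le G$. Finally, $16(1+t^2)\ge13(1+t)$ for all real $t$, and $t=y_2/y_1$ gives the last claim. \qed
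\end{proof}

Mode B needs a rule in the framework of \cite{ITY}. The corresponding unconstrained ratio $\frac{k}{2k-1}$ is known \cite{ITY,Agg}. We include a proof because we need the inequality for a single step.

\begin{lemma}\label{lem:ruleB}
Let $c=1/\gamma_k-1$. That is, $c=1-1/k$ in the monotone case, and $c=\max\{4/5,1-1/k\}$ in the non-monotone case with $k\ge3$. There is a distribution $p$ with $L_1\le cG$.
\end{lemma}
\begin{proof}
First suppose that $y\ge0$. The maximum defining $L_1$ is attained at a vertex. By the minimax theorem, it suffices to take an arbitrary random vertex $a$ of $\mathcal A(y)$ and find $p$ with $\mathbb E[\max_ia_i-p\cdot a]\le c\,p\cdot y$.

Break ties in a fixed way, and let $\pi_i$ be the probability that $a$ has its maximum at $i$. Number the positions so that $\pi_1\ge\dots\ge\pi_k$. Put $f_i=\pi_i/(\pi_i+c)$. By concavity, $\sum_if_i\le1/(1/k+c)\le1$. Choose $\nu\ge f_k$ so that the numbers $p_i=\max\{f_i,\nu\}$ sum to $1$. Then $p_1\ge\dots\ge p_k=\nu$. Let $t=\min\{y_i:p_i=\nu\}$.

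The numbers $p_i(\pi_i+c)-\pi_i$ are non-negative, vanish unless $p_i=\nu$, and sum to $p\cdot\pi-(1-c)$. Therefore $p\cdot\pi\ge1-c$, and
\begin{equation}\label{eq:surplus}
c\,p\cdot y-\sum_i\pi_i(1-p_i)y_i\ \ge\ t\,\big(p\cdot\pi-(1-c)\big)\ \ge\ 0.
\end{equation}
If $a\ge0$ has its maximum at $i$, then $a_i-p\cdot a\le(1-p_i)y_i$. This proves the monotone case.

In the non-monotone case, we may instead have $a_j=-s<0$ for some $j\ne i$. All other coordinates are then at least $s$, so
\[
a_i-p\cdot a\le(1-p_i)y_i+s(p_i+2p_j-1).
\]
If $p_i+2p_j>1$, then $p_j>1-p_i-p_j\ge\nu$, since $k\ge3$. In that event every $l$ with $p_l=\nu$ has $y_l\ge a_l\ge s$, so $s\le t$. Put $m_i=\max_{j\ne i}p_j$. In all cases,
\[
a_i-p\cdot a\le(1-p_i)y_i+t(p_i+2m_i-1)^+.
\]
By (\ref{eq:surplus}), it remains to show that
\[
S:=\sum_i\pi_i\min\{p_i,\,1-2m_i\}\ge1-c.
\]
If $2p_1+p_2\le1$, then $S=p\cdot\pi\ge1-c$. So assume $2p_1+p_2>1$. We show that $S\ge1/5$, which suffices. Whenever $p_i=f_i$, we have $\pi_i\ge\frac45\cdot\frac{p_i}{1-p_i}$. Since $p_1>1/3\ge\nu$, we have $p_1=f_1\le5/9$ and $\pi_1>2/5$.

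\emph{Case 1: $p_1>1/2$.} Then $\pi_1>4/5$, $f_2\le1/5$ and $\nu<1/4$. So $p_2\le1/4$, and $S\ge\frac45\cdot\frac12-\frac15\cdot\frac19>\frac15$.

In the remaining cases $p_1\le1/2$, so all terms of $S$ are non-negative.

\emph{Case 2: $p_1+2p_2>1$.} Then $p_2>\nu$, so $p_2=f_2$. Let $\sigma=\pi_1+\pi_2\in[2/5,1]$. Concavity gives $p_1+p_2\le10\sigma/(8+5\sigma)$. Using $(\pi_1-\pi_2)(p_1-p_2)\ge0$, we get
\[
S\ge\pi_1(1-2p_2)+\pi_2(1-2p_1)\ge\sigma(1-p_1-p_2)\ge\sigma\,\frac{8-5\sigma}{8+5\sigma}\ge\frac15.
\]
The last step holds because $25\sigma^2-35\sigma+8<0$ on $[2/5,1]$.

\emph{Case 3: $p_1+2p_2\le1$.} The first term of $S$ is $\pi_1p_1$. If $p_1\ge2/5$, this term is at least $16/75>1/5$. So let $p_1<2/5$. If $p_2=\nu$, every minimum in $S$ equals $p_1$ or $1-2p_1$, and both exceed $1/5$. Otherwise $p_2=f_2>1-2p_1$, and the Cauchy--Schwarz inequality gives
\[
S\ge\frac45\Big(\frac{p_1^2}{1-p_1}+\frac{(1-2p_1)^2}{2p_1}\Big)\ge\frac45\cdot\frac{(1-p_1)^2}{1+p_1}\ge\frac{36}{175}>\frac15.
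\]

Finally, suppose that some $y_j<0$. Then every $a\in\mathcal A(y)$ is negative at $j$ and positive elsewhere. We apply the monotone case to the other $k-1$ positions, with constant $1-1/(k-1)\le c$. \qed
\end{proof}

Such a $p$ can be computed without oracle queries. Dualizing $\max_{a\in\mathcal A(y)}(a_i-p\cdot a)$ for each $i$ turns $L_1\le cG$ into a linear program of size polynomial in $k$.

\subsection{Analysis of Algorithm \ref{alg:greedy}}

\begin{lemma}\label{lem:phi}
In each mode there are $T\in[1,\alpha]$ and a differentiable, increasing, concave function $\phi$ on $[0,T]$, with $\phi(0)=0$ and $\phi(T)=\gamma$, such that for every $y$ and every $\rho\in[0,T]$,
\begin{align}
(1-\phi(\rho))G-\phi(\rho)L_0&\ge\phi'(\rho)\,y^*,\label{eq:add}\\
(1-\phi(\rho))G-\phi(\rho)L_1&\ge(1-\rho)^+\phi'(\rho)\,y^*.\label{eq:replace}
\end{align}
\end{lemma}
\begin{proof}
In mode A take $T=1$ and $\phi(\rho)=0.7\rho-0.2\rho^2$. By Lemma \ref{lem:ruleA}, the left side of (\ref{eq:add}) is at least $(\frac{13}{16}-\phi)y^*$. This suffices because $\phi+\phi'=\frac{13}{16}-0.2(\rho-\frac34)^2$. The left side of (\ref{eq:replace}) is at least
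\[
(1-2\phi)G\ge\tfrac{13}{16}(1-\rho)(1-0.4\rho)y^*\ge(1-\rho)(0.7-0.4\rho)y^*.
\]

In mode B, taking $a=y$ in Lemma \ref{lem:ruleB} gives $G\ge\gamma y^*$. We claim that $G+L_0\le\frac7{9\gamma}G$. In the monotone case this follows from $L_0\le0$ and $\gamma\le2/3$. In the non-monotone case, pairwise monotonicity gives $-p\cdot a\le\max_ia_i$, so $2L_0\le L_1\le cG$. Hence $G+L_0\le\frac{1+\gamma}{2\gamma}G$, and the claim follows from $\gamma\le5/9$. Now take
\[
\phi(\rho)=\tfrac97\gamma\,(1-e^{-7\rho/9}),\qquad T=\tfrac97\ln\tfrac92\in(1,2).
\]
The left side of (\ref{eq:add}) is at least $e^{-7\rho/9}G\ge\phi'(\rho)y^*$. The left side of (\ref{eq:replace}) is at least $(1-\phi/\gamma)G\ge(\gamma-\phi)y^*\ge0$, which settles $\rho\ge1$. On $[0,1]$, the function $\phi+(1-\rho)\phi'$ starts at $\gamma$ and has derivative $(1-\rho)\phi''\le0$. So $\gamma-\phi\ge(1-\rho)\phi'$ there. \qed
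\end{proof}

\begin{lemma}\label{lem:greedy}
Let $\bx_0\sqsubseteq\bu$ with $E(\bu)\setminus E(\bx_0)\subseteq Y$, and suppose that every element of $Y$ costs at most $\omega$. There is a random index $J$ such that
\begin{align*}
w(\bx_J)&\le w(\bx_0)+\alpha\big(w(\bu)-w(\bx_0)\big)+\omega\quad\text{in every run},\\
\mathbb E\,g(\bx_J)&\ge(1-\gamma)g(\bx_0)+\gamma g(\bu).
\end{align*}
\end{lemma}
\begin{proof}
Let $\bu_j=\bu\triangleleft\bx_j$ and $W_j=w(\bu_j)-w(\bx_j)$. We define numbers $T=\rho_0\ge\rho_1\ge\cdots$, and let $J$ be the first index with $W_J=0$ or $\rho_J=0$. Such an index exists since $W_{|Y|}=0$. For $j<J$, let $x$ be the next element chosen, and put
\[
\rho_{j+1}=\begin{cases}
(\rho_j-w(x)/W_j)^+&\text{if }x\notin E(\bu),\\
\rho_j&\text{if }x\in E(\bu),\ \rho_j\ge1,\\
\dfrac{\rho_jW_j-w(x)}{W_j-w(x)}&\text{if }x\in E(\bu),\ w(x)/W_j<\rho_j<1,\\
0&\text{otherwise.}
\end{cases}
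\]
The quantity $w(\bx_j)+\rho_jW_j$ can increase only in a step with $\rho_{j+1}=0$, and then by at most $\omega$. Since $T\le\alpha$, the cost bound follows.

Write $\rho=\rho_{j+1}$. Put $\chi=1$ if $x\notin E(\bu)$, and $\chi=(1-\rho)^+$ otherwise. In all four cases, $0\le(\rho_j-\rho)W_j\le\chi w(x)$. The greedy choice and (\ref{eq:marg}) give $g(\bu_j)-g(\bx_j)\le y^*W_j/w(x)$. By concavity of $\phi$,
\begin{equation}\label{eq:drop}
\big(\phi(\rho_j)-\phi(\rho)\big)\big(g(\bu_j)-g(\bx_j)\big)\le\chi\,\phi'(\rho)\,y^*.
\end{equation}

Condition on the history before the position of $x$ is drawn. This fixes $\rho$. Let $a$ be the vector of marginal gains of $x$ at $\bu_j$ with $x$ removed. Then $a\in\mathcal A(y)$. So the expectation of $g(\bu_j)-g(\bu_{j+1})$ is at most $L$, where $L=L_0$ if $x\notin E(\bu)$ and $L=L_1$ otherwise. Define
\[
\Psi_j=(1-\phi(\rho_j))g(\bx_j)+\phi(\rho_j)g(\bu_j).
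\]
By (\ref{eq:drop}) and Lemma \ref{lem:phi}, the conditional expectation of $\Psi_{j+1}-\Psi_j$ is at least
\[
(1-\phi(\rho))G-\phi(\rho)L-\chi\,\phi'(\rho)y^*\ge0.
\]
Since $J$ is a bounded stopping time, $\mathbb E\Psi_J\ge\Psi_0=(1-\gamma)g(\bx_0)+\gamma g(\bu)$. Finally, $\Psi_J=g(\bx_J)$, because either $\rho_J=0$ or $\bu_J=\bx_J$. \qed
\end{proof}

\section{One-pass streaming algorithm}

We now remove the guess. As in \cite{WGMDZ}, the input includes an upper bound $B\ge\OPT$, and the complexity is expressed using $\kappa=\max_x\bD_x(\bzero)/w(x)$. Recall that $K$ is the largest size of a set of cost at most $B$. Put
\[
\ell=1+\log_2\frac{B\kappa}{\epsilon\tau}.
\]
We have $\ell\ge1$, since $\tau\le\kappa\,\OPT$. Algorithm \ref{alg:main} does not need to know $n$, $K$ or $\kappa$.

\begin{algorithm}[htb]
\caption{One-pass algorithm, with input $\tau,B,\epsilon,\eta$ and a mode $(\alpha,\gamma)$}\label{alg:main}
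\begin{algorithmic}[1]
\STATE $\delta:=1/\lceil20/\epsilon\rceil$
\FOR{each arriving element $x$}
\FOR{each $\lambda\in\{B,B/2,B/4,\dots\}$ with $w(x)\le\lambda$ and $\bD_x(\bzero)/w(x)\ge\delta\tau/\lambda$}
\STATE Pass $x$ to the copy of Algorithm \ref{alg:forest} with guess $\lambda$, starting this copy if necessary
\ENDFOR
\ENDFOR
\FOR{each copy, with guess $\lambda$ and stored set $Z$, and each of its seeds $\bs$}
\FOR{each $\bx_0$ obtained by adding to $\bs$, in any positions, at most $2/\delta$ elements of $Z\setminus E(\bs)$ that each cost more than $\delta\lambda$}
\STATE $Y:=\{x\in Z\setminus E(\bx_0):w(x)\le\delta\lambda\}$
\STATE Run Algorithm \ref{alg:greedy} on $(\bx_0,Y)$ independently $\lceil\delta^{-1}\ln(1/\eta)\rceil$ times; every $k$-set returned is a candidate
\ENDFOR
\ENDFOR
\RETURN a cheapest candidate $\bx$ with $g(\bx)\ge(1-\epsilon)\gamma\tau$, if there is one
\end{algorithmic}
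\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\epsilon,\eta\in(0,1)$. With probability at least $1-\eta$, Algorithm \ref{alg:main} returns
\begin{enumerate}
\item[(a)] a $\big(1+\epsilon,\frac{1-\epsilon}2\big)$-solution in mode A;
\item[(b)] a $\big(2+\epsilon,(1-\epsilon)\gamma_k\big)$-solution in mode B.
\end{enumerate}
For monotone $g$, mode A is deterministic and always succeeds. For some $C=\exp(O(\epsilon^{-4}\log(2/\epsilon)))$, the algorithm stores $O(CK\ell)$ elements and makes $O(kC\ell)$ queries per arriving element. After the pass it makes $(kC)^{O(1/\epsilon)}K^2\ell\log(2/\eta)$ queries.
\end{theorem}
\begin{proof}
Consider the guess with $\OPT\le\lambda<2\,\OPT$, and rescale so that $\lambda=\tau=1$. Take an optimal solution and remove the elements that are not passed to this copy. Each removed element has $\bD_x(\bzero)<\delta w(x)$. So the remaining $k$-set $\bv$ has $g(\bv)\ge1-\delta$ and $w(\bv)\le\OPT$. In particular, the copy is started.

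Let $\bs$ and $\bu$ be given by Theorem \ref{thm:seed}. Replace $\bu$ by a $k$-set of largest value between $\bs$ and $\bu$. This preserves (\ref{eq:cost}) and (\ref{eq:value}). Let $P$ be the set of elements of $E(\bu)\setminus E(\bs)$ that cost more than $\delta$. By (\ref{eq:cost}), $w(\bu)-w(\bs)\le2$, so $|P|\le2/\delta$. Hence the algorithm tries the $k$-set $\bx_0$ obtained by adding $P$ to $\bs$ in the positions of $\bu$. If $\bu'$ denotes $\bu$ with $P$ removed, then orthant submodularity and the choice of $\bu$ give
\[
g(\bx_0)-g(\bs)\ge g(\bu)-g(\bu')\ge0.
\]
Apply Lemma \ref{lem:greedy} with $\omega=\delta$. By (\ref{eq:cost}), $\alpha\ge1$ and $\OPT>1/2$,
\[
w(\bx_J)\le\alpha\,\OPT+10\delta\le(\alpha+\epsilon)\OPT.
\]
By (\ref{eq:modes}) and (\ref{eq:value}),
\begin{equation}\label{eq:mean}
\mathbb E\,g(\bx_J)\ge\gamma\big(g(\bu)+g(\bs)/\alpha\big)\ge(1-9\delta)\gamma\ge(1-\epsilon)\gamma+5\delta.
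\end{equation}

It remains to turn (\ref{eq:mean}) into a probability bound. If $g(\bx_0)\ge1$, then $\bx_0$ is itself a candidate with the required cost and value. So let $g(\bx_0)<1$. The elements added up to time $J$ cost at most $3\,\OPT$ in total and at most $\OPT/10$ each. They can therefore be split into at most four parts, each of cost less than $\OPT$. By the definition of $\OPT$, each part has value less than $1$. Subadditivity gives $g(\bx_J)\le5$.

By (\ref{eq:mean}), one run thus has $g(\bx_J)\ge(1-\epsilon)\gamma$ with probability at least $\delta$. All the runs fail with probability at most $\eta$. If one succeeds, the output has the required value and is no more expensive. In mode A with monotone $g$ there are no random choices, and (\ref{eq:mean}) applies directly.

A copy is started only if $\delta\tau/\kappa\le\lambda\le B$, so there are $O(\ell)$ copies. Each has $3/\delta$ trees of depth at most $12\delta^{-4}$, with $O(\delta^{-8})$ slots per node. So each copy has at most $C$ nodes and slots. The elements received by one slot cost at most $\lambda\le B$ in total, so there are at most $K$ of them. Seeds are represented by their paths in the trees. Testing an element in a slot takes $O(k)$ queries.

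Elements costing more than $\delta\lambda$ are stored only in single slots, so a copy has at most $C$ of them. Hence each copy tries $(kC)^{O(1/\epsilon)}$ choices of $\bx_0$. One run of Algorithm \ref{alg:greedy} makes $O(kC^2K^2)$ queries. Candidates are generated one at a time, and only the best is kept. \qed
\end{proof}

Trees of depth one already give cost factors that do not depend on $\epsilon$.

\begin{theorem}\label{thm:poly}
There is a one-pass algorithm that, with probability at least $1-\eta$, returns a $\big(10,\frac{1-\epsilon}2\big)$-solution in mode A and a $\big(20,(1-\epsilon)\gamma_k\big)$-solution in mode B. It stores $O(K\ell/\epsilon^2)$ elements and makes $O(k\ell/\epsilon^2)$ queries per element. The number of queries after the pass is polynomial in $k$, $K$, $\ell$, $1/\epsilon$ and $\log(1/\eta)$.
\end{theorem}
\begin{proof}
We modify Algorithm \ref{alg:main}, working in the rescaled units of each copy. Only the roots open slots, and they open only block slots with $\theta\in\{0,\delta,\dots,1\}$. These slots also accept heavy elements, and they are full at cost $\alpha$. After the pass, run Algorithm \ref{alg:greedy} from every seed $\bs$ with $Y=Z\setminus E(\bs)$, using nine times as many repetitions. All singletons $(x,i)$ with $x\in Z$ are also candidates. A copy has $O(\epsilon^{-2})$ slots. Each holds cost at most $3$, and hence $O(K)$ elements. This gives the complexity bounds.

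Take $\lambda$ and $\bv$ as in the previous proof, and let $H=E(\bv)\setminus Z$. If a slot with $\theta=1$ closes, its seed has value at least $1$ and cost at most $3$, and we are done. Otherwise, in each tree let $\theta$ be the least threshold whose slot never closes. Let $\bs$ be the seed produced by the slot $\theta-\delta$, or $\bzero$ if $\theta=0$. Let $\bz$ consist of $\bs$ and the final content of the slot $\theta$. Then
\[
\sum_{x\in H}\bD_x(\bz)\le\theta\le g(\bs)/\alpha+\delta,\qquad w(\bs)\le\alpha+1,\qquad w(\bz)-w(\bs)\le\alpha.
\]
The proof of Theorem \ref{thm:seed} now gives, in some tree, a $k$-set $\bu$ satisfying (\ref{eq:value}) and $w(\bu)-w(\bs)\le\alpha+1$. Lemma \ref{lem:greedy} with $\bx_0=\bs$ and $\omega=1$ gives (\ref{eq:mean}) and $w(\bx_J)\le(\alpha+1)^2+1$. This is at most $10\,\OPT$ in mode A and $20\,\OPT$ in mode B.

If a stored singleton has value at least $1$, we are done. Otherwise, since $w(\bx_J)\le10$, we can split $\bx_J$ into at most $41$ parts, each a singleton or of cost at most $1/2<\OPT$. Hence $g(\bx_J)\le41$, and a run succeeds with probability at least $5\delta/41>\delta/9$. \qed
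\end{proof}

\section{Lower bound for one-pass algorithms}

Since $\frac{k}{2k-1}=\frac12+\frac1{4k-2}$, the next theorem shows that the factor $2$ in Theorem \ref{thm:main}(b) cannot be lowered when $\gamma_k=\frac{k}{2k-1}$. As in \cite{FNSZ,HKMY}, we hide a useful element among early elements that look alike. We follow them with the function of Theorem \ref{thm:chen}.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $1\le\alpha<2$ and $\beta>\frac12+\frac1{4k}$. For every randomized one-pass algorithm that stores $o(n)$ elements and makes $n^{O(1)}$ queries, there are monotone instances of size $n$ on which it returns an $(\alpha,\beta)$-solution with probability $o(1)$. In these instances, $K$ and $B\kappa/\tau$ are $O(\log^2n)$.
\end{theorem}
\begin{proof}
Choose $\sigma\in(0,1)$ with $\alpha(1+\sigma)<2$, and $\xi\in(0,1/6)$ with $\frac12+\frac1{4k}+\xi<\beta$. Let $r=\lceil\ln^2n\rceil$. The stream begins with a set $X_1$ of $n-r$ elements of cost $1$. It ends with a set $X_2$ of $r$ elements of cost $\sigma/r$. Draw $h$ on $X_2$ as in Theorem \ref{thm:chen}, and independently draw $o\in X_1$ uniformly. Put $z=1-\frac1{2k}$. For a $k$-set $\bs$, write $D=E(\bs)\cap X_1$, and let $h(\bs)$ denote the value of its restriction to $X_2$. Define
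\[
g(\bs)=1-z^{|D|}+z^{|D\cup\{o\}|}\,h(\bs).
\]

We first check that $g$ is monotone and $k$-submodular. Let $R\subseteq X_1$ contain each element independently with probability $1-z$. Then $g$ is the expectation of
\[
g_R(\bs)=1-\mathbf 1[D\cap R=\emptyset]\,\big(1-\mathbf 1[o\notin R]\,h(\bs)\big).
\]
Since $h$ is monotone, orthant submodular and at most $1$, all marginal gains of $g_R$ are non-negative and non-increasing. So $g_R$, and hence $g$, is monotone and $k$-submodular. Also $g(\bzero)=0$.

Set $\tau=1$ and $B=1+\sigma$. The element $o$ together with a maximizer of $h$ has value $1$, so $\OPT\le B$. Moreover, $K=r+1$ and $\kappa\le r/\sigma$.

While $X_1$ arrives, all oracle answers are independent of $o$. So $o$ is in memory at the end of $X_1$ with probability $o(1)$, and otherwise it is not in the output $\bx$. A query to $g$ can be simulated with one query to $h$. By Theorem \ref{thm:chen}, we have $h(\bx)\le\frac{k}{2k-1}+\xi=\frac1{2z}+\xi$ with probability $1-o(1)$.

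Suppose that this bound holds, that $o\notin E(\bx)$, and that $w(\bx)\le\alpha\,\OPT<2$. Then $\bx$ has at most one element of $X_1$. Its value is $zh(\bx)$ if it has none, and $1-z+z^2h(\bx)\ge zh(\bx)$ if it has one. In either case,
\[
g(\bx)\le1-z+z^2\Big(\frac1{2z}+\xi\Big)\le\frac12+\frac1{4k}+\xi<\beta.
\]
So the success probability is $o(1)$ on average over $(h,o)$, and therefore for some fixed choice of $(h,o)$. \qed
\end{proof}

On these instances, Algorithm \ref{alg:main} stores only polylogarithmically many elements for fixed $\epsilon$.

\section{Conclusion}

One pass suffices to reach almost half of the threshold at almost the optimal cost, with or without monotonicity. For monotone functions, and for all functions when $k\ge5$, the best utility ratio with polynomially many queries is $\frac{k}{2k-1}$. The best cost factor at which one pass with sublinear memory can approach it is $2$.

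Three questions remain. We do not know the exact trade-off for cost factors between $1$ and $2$. We do not claim that $\frac59$ is optimal for non-monotone functions with $k\in\{3,4\}$. Finally, we do not know whether the cost factors of Theorem \ref{thm:main} can be obtained with memory polynomial in $1/\epsilon$.

\end{document}
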